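# What Does the Expected Entity Ratio Loss Learn When Tags Are Uncertain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Effland and Collins (2021) train named entity taggers on incomplete annotations by adding the Expected Entity Ratio (EER) loss to the marginal tag likelihood. They prove that this objective recovers the true tags when these are deterministic and the annotations contain no false positives. We ask what it learns otherwise. For unrestricted taggers, any fixed amount of uncertainty at every token forces the optimum to tag either the whole document or a bounded number of tokens. When mention boundaries are fixed, we compute the optimum exactly. For linear-chain CRFs on long documents, we prove a phase transition between two degenerate taggers, neither of which distinguishes likely mentions from unlikely ones. In an example with 50% recall and 90% precision, the unique optimal CRF ignores the text once documents have 145 tokens. We then characterize the annotation processes for which any regularizer can make the marginal likelihood consistent. Uniformly random omission is not among them. Finally, a small change to the likelihood gives an error bounded by the product of annotation bias and tag uncertainty, at every document length.

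## 1 Introduction

Training data for named entity recognition (NER) often marks only some of the entities. Effland and Collins (2021) maximize the probability that a CRF's tagging contains all the annotated mentions, while penalizing deviations of its expected fraction of entity tokens from a target. Their consistency theorem allows arbitrary bias in which mentions get annotated. It requires, however, that the text determine the tags and that no annotation be wrong.

Real names are ambiguous, and one of their two benchmark scenarios includes false positives. One might expect a little uncertainty to move the optimum only a little. We show that on long documents it changes the optimum completely.

The cause is that the ratio is constrained only in expectation. Consider a tagger that flips one coin per document. With probability $\rho$ it marks every token as an entity, and otherwise it marks none. Its expected ratio is $\rho$. With one type of one-token mention, it pays at most $\log(1/\rho)$ per document, however many mentions are annotated. A calibrated tagger pays separately for each uncertain mention. A linear-chain CRF can implement the coin through its transition scores.

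We determine the minimizers over unrestricted taggers (§3.3, §3.4) and over CRFs (§3.5), and evaluate them in two scenarios (§4). We then show that the problem cannot be removed by changing the regularizer, but can be removed by changing the likelihood (§5). All results concern population objectives. We report no experiments.

## 2 Related Works

Marginal likelihood training of CRFs is due to Tsuboi et al. (2008). Other approaches to missing entities include reweighting (Mayhew et al., 2019), positive-unlabeled learning (Elkan and Noto, 2008; Peng et al., 2019) and negative sampling, for which Li et al. (2022) bound the chance of sampling a missed entity. The closest result to ours is Theorem 2 of Effland and Collins (2021). We know of no analysis of their objective beyond the deterministic case. Related expectation constraints appear in Mann and McCallum (2010) and Ganchev et al. (2010).

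It is classical that the marginal likelihood is justified when data are *coarsened at random* (Heitjan and Rubin, 1991; Gill et al., 1997; Jaeger, 2005). Otherwise one can build the annotation process into the loss (Cid-Sueiro, 2012; Mohammad and Younis, 2026). Our Theorem 8 instead keeps the marginal likelihood and determines when an arbitrary added regularizer can compensate. Its first step is the standard concavity argument for proper scoring rules (Savage, 1971).

Theorem 4 uses the lexicographically optimal base of Fujishige (1980) and its known connection to separable convex minimization (Bach, 2013). The loss in §5.2 adapts per-label CRF training (Kakade et al., 2002), composite likelihoods for point processes (Waagepetersen, 2007) and expected positive regularization (Cole et al., 2021).

## 3 Methods

We fix notation in §3.1 and the model classes in §3.2, and describe the minimizers in §3.3–§3.5. Proofs are in the Appendix.

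### 3.1 Problem Setup and Notation

Documents $x$ are drawn from a distribution $P$ with finite support and mean length $\bar n$. A *mention* $e$ is an interval of $|e|$ tokens with one of $K$ types. A *tagging* $y$ is a set of disjoint mentions, identified with its BILUO tag sequence $(y_i)$. It has $w(y)=\sum_{e\in y}|e|$ entity tokens, and it is *full* if it has no O tag. The observed annotation $S$ is a random tagging with law $\tilde p(s\mid x)$.

A *tagger* $p$ assigns to each document a distribution over taggings $Y$. Write

$$Z_p(s\mid x)=p(Y\supseteq s\mid x),\qquad r(p)=\mathbb E_x\mathbb E_p[w(Y)]/\bar n .$$

The EER objective is $L(p)=L_{\rm tag}(p)+\Lambda(r(p))$, where

$$L_{\rm tag}(p)=\mathbb E[-\log Z_p(S\mid x)],\qquad \Lambda(r)=\lambda\max\{0,|r-\rho|-\gamma\}.$$

Here $\lambda>0$ and $\gamma\ge0$, and we put $\bar\rho=\rho+\gamma$. Effland and Collins estimate $r$ from a sample, and $L$ is the large-sample limit of their objective. Their benchmarks use $\lambda=10$ and $\bar\rho=0.2$.

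### 3.2 Tagging Models

Let $\mathcal P_{\rm all}$ be the set of all taggers. Let $\mathcal P_{\rm crf}$ be the closure of the set of taggers

$$p(y\mid x)\propto\exp\Big\{\sum_i\phi_x(i,y_i)+\sum_iT_{y_i,y_{i+1}}\Big\}$$

on valid tag sequences, with arbitrary emission scores $\phi_x$ and one transition matrix $T$ shared by all documents. This is the BERT-CRF architecture with an unrestricted encoder. Each member of $\mathcal P_{\rm crf}$ is a Markov chain on each document, because conditional independence is preserved under limits.

### 3.3 All-or-Nothing Predictions

Our first result allows arbitrary ambiguity in boundaries and types, and dependence between annotations.

**Assumption 1.** *There is an $\epsilon>0$ such that, for every document $x$ and token $i$, some one-token mention $e$ at $i$ satisfies*

$$\tilde p(s\cup\{e\}\mid x)\ge\epsilon\,\tilde p(s\mid x)\quad\text{for all } s \text{ that leave } i \text{ uncovered.}$$

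The assumption holds, with $\epsilon$ independent of document length, in two basic cases (Appendix A). One is any annotation process followed by independent false positives at a fixed rate. The other has no false positives: the truth is itself a CRF with bounded scores, and each mention is annotated independently with probability $c\in(0,1)$.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\Phi:[0,1]\to\mathbb R$ be any function, and let $p$ minimize $L_{\rm tag}(p)+\Phi(r(p))$ over $\mathcal P_{\rm all}$. Then every tagging $y$ with $p(y\mid x)>0$ is either full or has $w(y)\le1/\epsilon$. In particular,*

$$\sum_i\big|\,p(y_i\ne\mathrm O\mid x)-p(Y\text{ is full}\mid x)\,\big|\le1/\epsilon .$$

On a long document, almost all tokens therefore receive almost the same entity probability. Neither the hyperparameters nor the shape of the penalty can prevent this.

### 3.4 The Exact Minimizer

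**Assumption 3.** *Each document has a set $V_x$ of disjoint intervals, called candidates. The annotation is generated by drawing a set $A\subseteq V_x$ and then giving each $j\in A$ an independent type from a distribution $\tau_{x,j}$. The law of $A$ is arbitrary, except that each candidate belongs to $A$ with positive probability.*

Let $\alpha=\mathbb E[w(V_x)]/\bar n$ be the fraction of tokens in candidates. For $W\subseteq V_x$, define

$$F_x(W)=\Pr(A\cap W\ne\emptyset\mid x).$$

This function is monotone and submodular, and $F_x(\emptyset)=0$. For such functions, Fujishige (1980) shows that there is a unique vector $b_x$ with

$$\sum_{j\in W}|j|\,b_{x,j}\le F_x(W)\ \text{ for all } W,\quad\text{with equality for every } W=\{j:b_{x,j}\le t\}.\tag{1}$$

Its entries are positive, because $F_x$ is positive on nonempty sets.

**Theorem 4.** *Suppose Assumption 3 holds and $0<\bar\rho<\alpha$. Let $\mu_0$ solve*

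$$\mathbb E_x\sum_{j\in V_x}|j|\min(1,b_{x,j}/\mu_0)=\bar\rho\,\bar n,$$

*and put $\mu=\min(\mu_0,\lambda/\bar n)$. The following tagger minimizes $L$ over $\mathcal P_{\rm all}$: draw a single uniform $U\in[0,1]$, and output the candidates with $b_{x,j}>\mu U$, with independent types from $\tau_{x,j}$.*

*Every minimizer outputs candidate $j$ with probability $\min(1,b_{x,j}/\mu)$. If $A$ has full support for each $x$, the minimizer is unique.*

A single random threshold thus decides every mention in the document, even when the true mentions are independent.

### 3.5 Linear-Chain Taggers

A Markov chain usually cannot represent the tagger of Theorem 4, because it forgets $U$ at each O tag. One might hope that this protects the CRF. Instead, the CRF can carry the shared decision between candidates by tagging the tokens in between, even if those tokens are never annotated.

Two taggers will matter:

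- The **dictionary** always outputs all candidates, with independent types from $\tau_{x,j}$.
- The **coin** with bias $\pi$ outputs the empty tagging with probability $1-\pi$. Otherwise it outputs the dictionary's tagging together with a one-token mention, of a fixed type, at every remaining token.

**Assumption 5.** *For each $n$ we have a problem satisfying Assumption 3 in which all documents have $n$ tokens. There are constants $\epsilon\in(0,1)$, $\ell_0$ and $\alpha\in(0,\frac12]$ such that:*

*(a) Candidates have at most $\ell_0$ tokens, and $\Pr(A\cap W=\emptyset\mid x)\le(1-\epsilon)^{|W|}$ for all $W\subseteq V_x$.*

*(b) $\mathbb E\Delta_x\to0$, where $n\Delta_x$ is the largest absolute difference, over intervals $I$, between the number of candidate tokens in $I$ and $\alpha|I|$.*

*(c) $\max_xP(x)\to0$.*

The inequality in (a) holds if candidates are annotated independently, each with probability at least $\epsilon$. Condition (b) says that candidates are spread evenly, with limiting density $\alpha$.

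Let $R=w(Y)/n$. Let $d(Y,V_x)$ be the fraction of tokens covered by exactly one of $Y$ and $V_x$. Let $r_0\in(0,\alpha)$ be the solution of

$$r_0\,(1-\log r_0)=\alpha .$$

**Theorem 6.** *Suppose Assumption 5 holds. Fix $\lambda,\rho,\gamma$ with $0<\bar\rho<\alpha$ and $\lambda\ne1/r_0$. Let $p_n$ minimize $L$ over $\mathcal P_{\rm crf}$ up to an additive $o(1)$. Then there are sets $C_n$ of documents such that, for $Y\sim p_n(\cdot\mid x)$,*

$$\mathbb E\big[\mathbf 1\{x\in C_n\}\min(R,1-R)\big]\to0,\qquad \mathbb E\big[\mathbf 1\{x\notin C_n\}\,d(Y,V_x)\big]\to0,$$

*and*

$$P(C_n)\to\begin{cases}0&\text{if }\lambda<1/r_0,\\[2pt] \min\Big\{1,\dfrac{\alpha-\bar\rho}{\alpha-r_0}\Big\}&\text{if }\lambda>1/r_0.\end{cases}$$

On almost every document, the optimal CRF behaves like the coin or like the dictionary. The annotation probabilities do not appear in the conclusion. In the limit, a candidate that is an entity once in a hundred times is treated like one that almost always is.

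## 4 Analysis of Annotation Scenarios

### 4.1 Scenario 1: A Noisy Annotator

In this scenario the true tags are deterministic, but the annotator makes occasional mistakes.

**Corollary 7.** *Let $K=1$. Suppose each document has $n$ tokens, of which $k=\rho n$ are one-token entities determined by the text, with $0<k<n$. Each entity is annotated with probability $c<1$, and each other token with probability $\xi\in(0,c]$, all independently. Let $\gamma=0$ and $\lambda\ge1/\rho$, and put*

$$u=\Pr(S\text{ has no false positive}\mid S\ne\emptyset),\qquad v=\max(u,\rho).$$

*The unique minimizer of $L$ over $\mathcal P_{\rm all}$ tags each true entity with probability $v$ and each other token with probability $\rho(1-v)/(1-\rho)$. It is the coin with bias $\rho$ if and only if $u\le\rho$. In that case it is also the unique minimizer over $\mathcal P_{\rm crf}$.*

Until it reaches the floor $\rho$, the learned confidence in one entity equals the probability that an *entire annotated document* has no false positive. Since $u\le(1-\xi)^{n-k}$, an average of $\log(1/\rho)$ false positives per document suffices for complete collapse. This coin needs no emission scores, so the collapse occurs for every encoder.

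Table 1 uses the recall (50%) and precision (90%) of the non-native speaker scenario of Mayhew et al. (2019), with our simpler noise model.

| Length $n$ | Probability on a true entity | Probability on another token | Most likely tagging |
|---|---|---|---|
| 25 | 0.75 | 0.06 | the truth |
| 50 | 0.57 | 0.11 | the truth |
| 100 | 0.33 | 0.17 | empty |
| 145 or more | 0.20 | 0.20 | empty |

*Table 1: The minimizer over $\mathcal P_{\rm all}$ for $\rho=0.2$, $c=1/2$, $\xi=1/72$. The last row is also the optimal CRF.*

The corollary also shows that the bound in Theorem 2 is sharp. Here $\epsilon=\xi/(1-\xi)$. If $n=k+1$, $k<1/\epsilon$ and $c$ is close to 1, then $u>\rho$, so a non-full tagging with $k$ entity tokens has positive probability.

### 4.2 Scenario 2: Ambiguous Names

Now the annotator makes no false positives and keeps each mention with probability $1/2$. Tokens are drawn independently. Of these, 20% are entities with probability 0.99, 20% are entities with probability 0.01, and the rest are never entities. The truth lies in $\mathcal P_{\rm crf}$ and has ratio 0.2.

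Take $\lambda=10$ and $\bar\rho=0.2$. Then $\alpha=0.4$ and $r_0\approx0.132$. By Theorem 6, the optimal CRF is all-or-nothing on about three quarters of long documents. On the remainder it tags both kinds of name indiscriminately.

Theorem 6 also has a positive consequence. For deterministic tags without false positives, the dictionary is the truth. With $\lambda=10$, underestimating the ratio is then asymptotically harmless whenever the true ratio is below $0.1(1+\log10)\approx0.33$. Effland and Collins observe such robustness empirically, although under an annotation scheme outside Assumption 5.

## 5 Changing the Regularizer vs. Changing the Likelihood

### 5.1 When Some Regularizer Works

Could a richer penalty, such as entropy or constraints on tag pairs, restore consistency? Let $\kappa_x(s\mid y)$ be the probability of annotation $s$ when the truth is $y$. We assume no false positives, so $\kappa_x(s\mid y)=0$ unless $s\subseteq y$.

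Fix $\rho\in(0,1)$, and let $\mathcal U$ be the set of taggers with full support and ratio $\rho$. A function $\Omega:\mathcal U\to\mathbb R$ *repairs* $\kappa$ if every $p^*\in\mathcal U$ minimizes $L_{\rm tag}+\Omega$ over $\mathcal U$ when the annotations are generated from $p^*$ by $\kappa$. We allow $\Omega$ to depend on $\rho$, $P$ and $\kappa$, and require no regularity.

**Theorem 8.** *Suppose there are at least two documents. Then $\kappa$ can be repaired if and only if there are numbers $a_x(s)$ with*

$$\kappa_x(s\mid y)=a_x(s)\quad\text{whenever }\emptyset\ne s\subseteq y.\tag{2}$$

*In that case, up to an additive constant, $\Omega(p)$ must be the probability that a document tagged by $p$ receives a nonempty annotation.*

*The ratio constraint alone suffices, meaning that $\Omega=0$ repairs $\kappa$, if and only if in addition $a_x(s)=0$ for $|s|\ge2$ and $a_x(\{e\})=a|e|$ for a single constant $a$.*

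Condition (2) is coarsening at random, with the empty annotation exempted. The last statement identifies the annotator for whom the ratio constraint is exactly right: one who inspects at most one random token per document and marks the mention containing it.

Keeping each mention independently with probability $c\in(0,1]$ violates (2), since

$$\kappa(\{e\}\mid\{e\})=c,\qquad\kappa(\{e\}\mid\{e,e'\})=c(1-c).$$

No regularizer repairs this process. The obstruction already occurs within CRFs: with one document of two tokens and one of a single token, every tagger in $\mathcal U$ is a CRF.

Repairable processes are also very sparse. Suppose each of $n$ tokens is independently a one-token entity, of a fixed type, with probability $\eta\le1/2$. Applying (2) to the tagging that marks all $n$ tokens gives $\sum_{s\neq\emptyset} a_x(s)\le1$, where $s$ ranges over its subsets. Hence $\mathbb E|S|=\sum_sa_x(s)|s|\eta^{|s|}\le\eta$, and recall is at most $1/n$.

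### 5.2 A Mention-Wise Loss

We therefore keep the EER penalty and score each annotated mention separately. With $p_e(x)=p(e\in Y\mid x)$, define

$$L'(p)=\frac1{\bar n}\,\mathbb E\sum_{e\in S}|e|\log\frac1{p_e(x)}+\lambda\,|r(p)-\rho| .$$

For a CRF, one forward-backward pass gives all the required probabilities. Write $\langle f\rangle=\mathbb E_x\sum_e|e|f_e(x)/\bar n$, so that $r(p)=\langle p\rangle$.

**Theorem 9.** *Let $p^*$ be a tagger with ratio $\rho$ and mention probabilities $\eta_e(x)$. Suppose that $0<c_-\le\lambda$ and that, for all $x$ and $e$,*

$$c_-\eta_e(x)\le\Pr(e\in S\mid x)\le c_+\eta_e(x).$$

*Then every tagger with $L'(p)\le L'(p^*)+\zeta$ satisfies*

$$\Big\langle\eta\log\frac\eta p-\eta+p\Big\rangle\le\Big(\frac{c_+}{c_-}-1\Big)\Big\langle\eta\log\frac1\eta\Big\rangle+\frac\zeta{c_-}.$$

The left side is nonnegative and vanishes only when all mention probabilities are correct. The theorem applies, with $\zeta=0$, to minimizers over any class containing $p^*$. These recover the mention probabilities exactly if the tags are deterministic, which is the case treated by Effland and Collins, or if annotation is unbiased. In between, the error is at most bias times per-token uncertainty.

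For Table 1, apply the theorem to the tagger that independently marks true entities with probability 0.9 and other tokens with probability 0.025. Here $c_-=c_+=5/9$, so $L'$ learns these two probabilities at every length.

## 6 Conclusions

The consistency of the EER objective is not stable under uncertain tags on long documents. The joint likelihood rewards correlation between mentions, and a constraint on the expected ratio does not restrain it. For uniformly random omission no regularizer restores consistency, while scoring mentions separately recovers their probabilities.

These results do not contradict the strong empirical performance of EER, because fine-tuning on a finite corpus need not approach the population optimum. They show that under uncertain tags this optimum cannot in general explain that performance. Training dynamics remain open, as does the CRF optimum when candidate mentions overlap.

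## A Appendix: Proof of Theorem 2

Fix $x$ and suppress it from the notation. A minimizer has finite loss, so $Z_p(s)>0$ whenever $\tilde p(s)>0$. Define

$$D(y)=\sum_{s\subseteq y,\ \tilde p(s)>0}\frac{\tilde p(s)}{Z_p(s)} .$$

Suppose $p(y)>0$ and $w(y')\ge w(y)>0$, and put $\theta=w(y)/w(y')$. Remove a small mass $t$ from $y$, give $\theta t$ to $y'$, and give the rest to $\emptyset$. This leaves $r(p)$ unchanged. The derivative of $L_{\rm tag}$ at $t=0$ is

$$P(x)\,[D(y)-\theta D(y')-(1-\theta)D(\emptyset)],$$

and it must be nonnegative. Hence

$$D(y)/w(y)\ge D(y')/w(y').\tag{3}$$

Taking $y'$ to be a full tagging that contains some $s$ with $\tilde p(s)>0$ shows that $D(y)>0$.

If $y$ is not full, let $e$ be the mention given by Assumption 1 at an uncovered token. Since $Z_p(s\cup\{e\})\le Z_p(s)$, we have $D(y\cup\{e\})\ge(1+\epsilon)D(y)$. Then (3) gives $1+\epsilon\le1+1/w(y)$, that is, $w(y)\le1/\epsilon$. The sum in the theorem equals $\mathbb E_p[w(Y)\mathbf 1\{Y\text{ is not full}\}]$, so it is at most $1/\epsilon$. ∎

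*The two examples of Assumption 1.* Suppose each token left uncovered by a first annotation is marked independently with probability $\xi<1$, with a uniform type. Conditioning on the first annotation shows that $\epsilon=\xi/K$ works.

Now suppose the truth $p^*$ is a CRF with scores in $[-B,B]$, and mentions are kept independently with probability $c$. Given $y\supseteq s$, form $y'$ by making token $i$ the mention $e$ and splitting any mention that contained $i$. Then $y'\supseteq s\cup\{e\}$. Only tags $i-1,i,i+1$ can change, so $p^*(y')\ge \exp(-14B)\,p^*(y)$, and the map $y\mapsto y'$ is at most $(4K+1)^3$-to-one. Since $|y'|\le|y|+2$, we have $\kappa(s\cup\{e\}\mid y')\ge c(1-c)\kappa(s\mid y)$. Summing over $y$ gives $\epsilon=c(1-c)\exp(-14B)/(4K+1)^3$.

## B Appendix: Proofs of Theorem 4 and Corollary 7

*Proof of Theorem 4.* Call a candidate *present* if it is the interval of a mention of $Y$, and *absent* otherwise. Fix $x$. Let $Z^\circ(A)$ be the probability under $p$ that all of $A$ is present. Let $H_x=\mathbb E[\sum_{j\in A}H(\tau_{x,j})\mid x]$, where $H$ is entropy. The values $Z_p(s\mid x)$ over all typings $s$ of $A$ sum to $Z^\circ(A)$, so Gibbs' inequality gives

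$$\mathbb E[-\log Z_p(S\mid x)\mid x]\ge H_x+\mathbb E[-\log Z^\circ(A)\mid x].\tag{4}$$

For finite loss, equality holds exactly when $Z_p(s\mid x)=\tau(s)Z^\circ(A)$ for every typing $s$ of every $A$ of positive probability. Here $\tau(s)$ is the product of the type probabilities.

Put $p_j=Z^\circ(\{j\})$ and $t_j=-\log p_j$. Using $Z^\circ(A)\le\min_{j\in A}p_j$ and then (1),

$$\mathbb E[-\log Z^\circ(A)\mid x]\ge\int_0^\infty F_x(\{j:t_j>t\})\,dt\ge\sum_j|j|\,b_{x,j}\,t_j .\tag{5}$$

Since $0<\mu\bar n\le\lambda$, we have $\Lambda(r)\ge\mu\bar n(r-\bar\rho)$. Also $\bar n\,r(p)\ge\mathbb E_x\sum_j|j|p_j$. Therefore

$$L(p)\ge\mathbb EH_x-\mu\bar n\bar\rho+\mathbb E_x\sum_j|j|\,(-b_{x,j}\log p_j+\mu p_j).$$

Each summand has the unique minimizer $p_j=\min(1,b_{x,j}/\mu)$ on $[0,1]$.

The stated tagger has these marginals and makes every inequality tight. In (5), this is because $Z^\circ(A)=\min_{j\in A}p_j$ and each $\{j:t_j>t\}$ is a lower level set of $b_x$. For the penalty, either $\mu=\mu_0$ and $r=\bar\rho$, or $\mu\bar n=\lambda$ and $r\ge\bar\rho$.

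Every minimizer must also make all the inequalities tight. It therefore has these marginals and outputs only candidates. If $A$ has full support, it satisfies $Z_p(s\mid x)=\tau(s)\min_{j\in A}p_j$ for all nonempty $A$ and all typings $s$ of $A$. These values determine $p$ by inclusion-exclusion. ∎

*Proof of Corollary 7.* Every token is a candidate. Let $E$ be the entities, $N$ the other tokens, and $f=F(E\cup N)$. We claim that (1) is satisfied by

$$b=vf/k\ \text{ on }E,\qquad b=(1-v)f/(n-k)\ \text{ on }N .$$

A set with $i$ tokens of $E$ and $j$ tokens of $N$ has $F=1-(1-c)^i(1-\xi)^j$, which is concave in $(i,j)$. It suffices to check the inequality at the four corners of $[0,k]\times[0,n-k]$.

- It is an equality at $\emptyset$ and at $E\cup N$.
- At $N$, we have $F(N)=(1-u)f\ge(1-v)f$, with equality if $v=u$.
- At $E$, we have $F(E)\ge\Pr(\emptyset\ne A\subseteq E)=uf$. Concavity and $\xi\le c$ also give $F(E)\ge\rho(1-(1-c)^n)\ge\rho f$.

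If $v=\rho$, then $b$ is constant. Otherwise $v=u$, and the only nonempty proper lower level set is $N$. This proves the claim.

It follows that $\mu_0=f/k\le\lambda/n$, and Theorem 4 gives the stated probabilities and uniqueness. The minimizer is the coin exactly when $v=\rho$. That coin lies in $\mathcal P_{\rm crf}$: take zero emission scores, $T_{\mathrm O,\mathrm O}=0$ and $T_{\mathrm U,\mathrm U}=\frac1{n-1}\log\frac\rho{1-\rho}$, and send the other transition scores to $-\infty$. ∎

## C Appendix: Proof of Theorem 6

For a document $x$, let $r_x=\mathbb E_{p_n}[R\mid x]$, and let $M$ be the number of absent candidates. Define

$$\pi_x=\mathbb E_{p_n}[(1-\epsilon)^M\mid x],\qquad q_x(y)=p_n(y\mid x)(1-\epsilon)^{M(y)}/\pi_x .$$

Assumption 5(a) gives $\mathbb E[Z^\circ(A)\mid x]\le\pi_x$. By (4) and Jensen's inequality,

$$L(p_n)-\mathbb EH_x\ge\mathbb E\log(1/\pi_x)+\Lambda(r),\qquad r=\mathbb Er_x.\tag{6}$$

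**(i) A scalar problem.** Put $\beta_0=1/r_0$ and $\beta=\min\{\lambda,\max(\beta_0,1/\bar\rho)\}$. On $(0,1]$ define

$$\psi(\pi)=\log(1/\pi)+\beta\min(\pi,\alpha).$$

Its only possible minimizers are $\pi=1$, with value $\beta\alpha$, and, if $\beta>1/\alpha$, $\pi=1/\beta$, with value $1+\log\beta$. The difference $\beta\alpha-1-\log\beta$ increases for $\beta>1/\alpha$ and vanishes at $\beta_0$. So the set of minimizers is $\{1\}$ if $\beta<\beta_0$, $\{r_0,1\}$ if $\beta=\beta_0$, and $\{1/\beta\}$ if $\beta>\beta_0$.

**(ii) An upper bound.** Any assignment of dictionaries and coins to documents lies in $\mathcal P_{\rm crf}$. To see this, give score $-J$ to transitions between O and an entity tag, and score 0 to all other valid transitions. Use emission scores tending to $-\infty$ to allow only candidates and, outside them, one-token mentions of a fixed type. Put the log type probabilities on the first token of each candidate. For a dictionary, also forbid O on candidates and entities elsewhere. For a coin with bias $\pi$, add $\log\frac\pi{1-\pi}$ to the entity scores of the first token. Then let $J\to\infty$.

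Beyond $H_x$, a dictionary has loss 0, and its ratio is within $\Delta_x$ of $\alpha$. A coin has loss at most $\log(1/\pi)$ and ratio $\pi$. We choose among them as follows.

- If $\lambda<\beta_0$, then $\beta=\lambda$. Use the dictionary everywhere.
- If $\lambda>\beta_0$ and $\bar\rho<r_0$, use the coin with bias $1/\beta\ge\bar\rho$ everywhere. Here $\beta=\lambda$ or $1/\beta=\bar\rho$.
- If $\lambda>\beta_0$ and $\bar\rho\ge r_0$, then $\beta=\beta_0$. Use the coin with bias $r_0$ on a set of probability $\frac{\alpha-\bar\rho}{\alpha-r_0}+o(1)$, which exists by (c), and the dictionary elsewhere. The ratio is $\bar\rho+o(1)$.

In each case the resulting ratio $r'$ satisfies $\Lambda(r')=\beta(r'-\bar\rho)+o(1)$. Hence

$$L(p_n)-\mathbb EH_x\le\min\psi-\beta\bar\rho+o(1).\tag{7}$$

**(iii) Matching the bounds.** By (6) and (7), $\mathbb E\log(1/\pi_x)$ is bounded. Apply Lemma 10 below, with $m\to\infty$ so slowly that $m(\mathbb E\Delta_x+1/n)\to0$, and with $\delta=m^{-1/3}$. This gives

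$$r_x-\min(\pi_x,\alpha)+\mathrm{err}_x\ \ge\ g_x:=\alpha(\alpha-\pi_x)_+\,\mathbb E_{q_x}[1-R],$$

where $\mathrm{err}_x\ge0$ and $\mathbb E\,\mathrm{err}_x\to0$. Combining (6) and (7),

$$\mathbb E[\psi(\pi_x)-\min\psi]+\beta\,\mathbb E[r_x-\min(\pi_x,\alpha)+\mathrm{err}_x]+[\Lambda(r)-\beta(r-\bar\rho)]\le o(1).$$

All three terms are nonnegative, so each tends to zero. By the first, the distance from $\pi_x$ to the minimizers of $\psi$ tends to zero in probability. By the second, $\mathbb Eg_x\to0$ and $\mathbb E|r_x-\min(\pi_x,\alpha)|\to0$. The third is at least $\min(\beta,\lambda-\beta)|r-\bar\rho|$, so $r\to\bar\rho$ if $\beta<\lambda$.

**(iv) The two behaviors.** Let $C_n=\{x:\pi_x<\alpha\}$. The following limits hold outside a set of documents of vanishing probability.

Off $C_n$, we have $\pi_x\to1$ and $r_x\to\alpha$. Since $p_n(M\ge1\mid x)\le(1-\pi_x)/\epsilon$,

$$\mathbb E[d(Y,V_x)\mid x]\le r_x-w(V_x)/n+2\,p_n(M\ge1\mid x)\to0 .$$

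On $C_n$, both $\pi_x$ and $r_x$ tend to $1/\beta<\alpha$, so $\mathbb E_{q_x}[1-R]\to0$. The measure $p_n-\pi_xq_x$ is nonnegative. Bound $\min(R,1-R)$ by $1-R$ under $\pi_xq_x$ and by $R$ under the remainder. This gives

$$\mathbb E[\min(R,1-R)\mid x]\le2\pi_x\mathbb E_{q_x}[1-R]+r_x-\pi_x\to0 .$$

Finally, step (i) shows that $P(C_n)\to0$ if $\beta<\beta_0$ and $P(C_n)\to1$ if $\beta>\beta_0$. If $\beta=\beta_0<\lambda$, then

$$P(C_n)\,r_0+(1-P(C_n))\,\alpha=r+o(1)\to\bar\rho,$$

which gives the stated limit. ∎

**Lemma 10.** *Fix a document as in Assumption 5 and a Markov chain $p$ on its valid tag sequences. Define $\pi$ and $q$ from $p$ as above. For $\delta\in(0,1)$ and every integer $1\le m\le n$,*

$$\mathbb E_pR\ge\min(\pi,\alpha)+\alpha(\alpha-\pi)_+\mathbb E_q[1-R]-3\delta-m\Delta_x-\frac{2m\ell_0}n-\frac{2\log(1/\pi)}{\epsilon\delta^2m}.$$

*Proof.* Let $u_i=p(y_i\ne\mathrm O)$. Call token $i$ *open* if $q(y_i=\mathrm O)\ge\delta$. Since $p\ge\pi q$, every other token has $u_i\ge\pi-\delta$.

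Split the document into $m$ consecutive blocks of at most $2n/m$ tokens. In each block with an open token, choose as *pivot* an open token $i$ with the smallest $u_i$. Among the candidates contained in the block, let $E^+$ be the event that one ending at or after $i$ is absent. Let $E^-$ be the event that one ending before $i$ is absent. Call the block *bad* if $p(E^+\mid y_i=\mathrm O)\ge\delta$ or $p(E^-\mid y_i=\mathrm O)\ge\delta$.

*There are few bad blocks.* Let $i_1<\dots<i_k$ be the pivots of the blocks that are bad because of $E^+$. Put $I_t=\mathbf 1\{y_{i_t}=\mathrm O\}$ and $J_t=I_t\mathbf 1\{E_t^+\}$. A candidate containing an O tag is absent, so $J_t$ depends only on the tags from $i_t$ to the end of its block. By the Markov property,

$$\mathbb E_p[(1-\epsilon)^{J_t}\mid y_1,\dots,y_{i_t}]\le \exp(-\epsilon\delta I_t).$$

Iterating, and using $\sum_tJ_t\le M$, gives

$$\pi\,\mathbb E_q\exp\Big(\epsilon\delta\sum_tI_t\Big)=\mathbb E_p\Big[(1-\epsilon)^M\exp\Big(\epsilon\delta\sum_tI_t\Big)\Big]\le1 .$$

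Since $\mathbb E_qI_t\ge\delta$, Jensen's inequality yields $k\le\log(1/\pi)/(\epsilon\delta^2)$. The reversed chain is also Markov, so the same bound holds for $E^-$.

*The other blocks contain many entity tags.* Let $B$ be a block that is not bad, and let $\theta_B$ be its fraction of open tokens. We claim that

$$\sum_{i\in B}u_i\ge|B|\,(\sigma_B-2\delta)-n\Delta_x-2\ell_0,\qquad \sigma_B:=\min(\pi,\alpha)+\alpha(\alpha-\pi)_+\theta_B.\tag{8}$$

Note that $\sigma_B\le\alpha$. The claim is immediate if $B$ has no open token. Otherwise, let $a$ be the value of $u_i$ at the pivot, and let $h=\min(a,\pi)$. Every token of $B$ has $u_i\ge h-\delta$.

Given an O at the pivot, all candidates contained in $B$ are present with probability at least $1-2\delta$. Their tokens therefore have $u_i\ge1-a-2\delta$. There are at least $\alpha|B|-n\Delta_x-2\ell_0$ such tokens. Hence (8) holds with $h+\alpha(1-a-h)_+$ in place of $\sigma_B$. There are three cases.

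- If $a\le\pi$, this quantity is at least $\alpha+a(1-2\alpha)\ge\alpha\ge\sigma_B$.
- If $\pi<a\le\frac12$, it is at least $\pi+\alpha(\frac12-\pi)\ge\sigma_B$.
- If $a>\max(\pi,\frac12)$, every open token has $u_i\ge\pi+(\alpha-\pi)_+$ and every other token has $u_i\ge\pi-\delta$. This gives (8) directly.

Now sum (8) over the blocks and divide by $n$. Since $\sigma_B\le\frac12$, omitting the bad blocks loses at most $2\log(1/\pi)/(\epsilon\delta^2m)$. The overall fraction of open tokens is at least $\mathbb E_q[1-R]-\delta$, which completes the proof. ∎

## D Appendix: Proofs of Theorems 8 and 9

*Proof of Theorem 8.* By inclusion-exclusion, the numbers $z_{x,s}=Z_p(s\mid x)$ for nonempty taggings $s$ are affine coordinates on the set of taggers. In these coordinates $\mathcal U$ is a nonempty, convex, relatively open subset of the hyperplane

$$\sum_xP(x)\sum_e|e|\,z_{x,\{e\}}=\rho\bar n.\tag{9}$$

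Let $Q_{x,s}(z^*)$ be the probability of observing $(x,s)$ when the truth is $z^*$. It is an affine function of the block $z^*_x$, and we write $\dot Q_{x,s}$ for its linear part. The empty annotation has zero loss, so $L_{\rm tag}(z)=-\sum_{x,s}Q_{x,s}(z^*)\log z_{x,s}$.

Suppose $\Omega$ repairs $\kappa$. Define

$$G(z)=\Omega(z)-\sum_{x,s}Q_{x,s}(z)\log z_{x,s},\qquad g_z(u)=-\sum_{x,s}\dot Q_{x,s}(u)\log z_{x,s}.$$

The repair property, applied at $z$ and at $z'$, gives

$$g_{z'}(z'-z)\le G(z')-G(z)\le g_z(z'-z).$$

Since $g_z$ is smooth in $z$, the function $G$ is smooth on $\mathcal U$ with derivative $g_z$. This determines $G$, and hence $\Omega$, up to a constant. Symmetry of the second derivative gives

$$\sum_{x,s}\frac{\dot Q_{x,s}(u)\,v_{x,s}-\dot Q_{x,s}(v)\,u_{x,s}}{z_{x,s}}=0\tag{10}$$

for all $z\in\mathcal U$ and all $u,v$ parallel to (9).

Fix $x$, another document $x'$, and a mention $e'$ of $x'$. Arbitrary blocks $u_x,v_x$ extend to vectors parallel to (9) by adjusting only the coordinate $(x',\{e'\})$. The blocks $u_{x'}$ and $v_{x'}$ are then proportional, so the terms of $x'$ in (10) vanish. The same adjustment shows that $z_x$ ranges over an open set. The functions $1/z_{x,s}$ are linearly independent on an open set, so each numerator belonging to $x$ is zero.

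Taking $v_x$ to be the unit vector at $s$ shows that $\dot Q_{x,s}(u)$ is a constant multiple of $u_{x,s}$. The point $z_x=0$ is the point mass on the empty tagging, where $Q_{x,s}=0$ because there are no false positives. So $Q_{x,s}(z)=P(x)a_x(s)z_{x,s}$ for some number $a_x(s)$. Evaluating at point masses gives (2).

Conversely, assume (2). The probability of a nonempty annotation is $\Omega(z)=\sum_{x,s}P(x)a_x(s)z_{x,s}$. Then

$$L_{\rm tag}(z)+\Omega(z)=\sum_{x,s}P(x)\,a_x(s)\,(z_{x,s}-z^*_{x,s}\log z_{x,s}),$$

which is minimized at $z=z^*$. By uniqueness, the zero function repairs $\kappa$ exactly when this linear function $\Omega$ is constant on $\mathcal U$. That happens exactly when it is a multiple of the left side of (9), which is the last claim. ∎

*Proof of Theorem 9.* We have $\log(1/p_e)\ge0$, $\lambda\ge c_-$ and $r(p)-\rho=\langle p-\eta\rangle$. Hence

$$c_-\Big\langle\eta\log\frac1p+p-\eta\Big\rangle\le L'(p)\le L'(p^*)+\zeta\le c_+\Big\langle\eta\log\frac1\eta\Big\rangle+\zeta .$$

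Divide by $c_-$ and subtract $\langle\eta\log(1/\eta)\rangle$ from both sides. ∎
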